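# Convex Regularization without Rotational Invariance: Fundamental Limits over All Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Yang and Rush bound the risk of convex-penalized least squares in terms of the design spectrum, assuming Haar distributed right singular vectors. We ask what remains of this barrier when the singular vectors may be chosen together with the penalty. To each prior π we attach an explicit index κ(π). On every design, and for every separable or symmetric convex penalty, accurate estimation costs at least the least-squares variance of the (κ(π) − o(1))p strongest singular directions. In particular, the risk stays bounded away from zero if the positive spectral mass is below κ(π).

The threshold is exact for a class containing all two-point, finite uniform, geometric and nonnegative spike-and-slab priors. There it equals the harmonic mean of 1 − a and 1 − b, where a and b are the masses at the ends of the support. In the noiseless problem, a classical moment program is optimal for these priors up to one measurement, in every dimension, among all designs and all separable convex penalties.

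## 1 Introduction

Sharp limits for convex regularization are known when the design is in generic position relative to the coordinate axes. Celentano and Montanari (2022) treat iid Gaussian designs. Tan, Yang and Rush (2026) allow a general spectrum, keep the right singular vectors Haar distributed, and show that the Bayes-VAMP risk is a lower bound. Two causes could account for such a barrier: the convexity of the estimator, and the random orientation of the design. This paper separates them by holding the spectrum fixed and freeing the orientation.

**Statistical model.** We observe $y=X\beta^\star+\varepsilon$, where $\beta^\star\in\mathbb R^p$ has iid coordinates with law π and the noise is Gaussian. We estimate $\beta^\star$ by minimizing

$$\tfrac12\|y-X\beta\|^2+H(\beta)\tag{1.1}$$

for a convex penalty $H$. The matrix $X$ is arbitrary, and $H$ may be tailored to it.

**A motivating example.** Let π be Bernoulli(ρ) with ρ = 0.01, and take a spectrum in which 2.2% of the eigenvalues of $X^TX$ equal one and the rest vanish. With Haar singular vectors, the Bayes-VAMP lower bound exceeds 80% of the prior variance at every noise level. With other singular vectors and the same spectrum, least squares over $[0,1]^p$ has risk $O(\sigma^2)$. Section 4.2 verifies both statements.

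The improvement has a classical source. If the rows of $X$ sample polynomials, a binary vector is certified by a polynomial that changes sign where the vector changes value. This takes degree about $2\rho(1-\rho)p=0.0198p$. The Bayes-VAMP bound is therefore not a property of the spectrum alone, and we ask:

> *Is there a convex barrier that no choice of singular vectors can remove, and where exactly does it lie?*

### 1.1 Main contributions

(i) **A spectrum-dependent lower bound for every design.** Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $X^TX$. For every $u<\kappa(\pi)$, with probability exponentially close to one,
$$\|\widehat\beta-\beta^\star\|^2\ \ge\ \min\Big\{cp,\ \sigma^2\sum_{i\le up}\frac1{s_i}\Big\},$$
where $c>0$ depends only on π and $u$. The index κ(π) is positive for every nondegenerate prior. We assume no invariance, incoherence, operator-norm bound or width condition.

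(ii) **The exact threshold.** For the edge-dominated priors of Section 2.3,
$$\kappa(\pi)=\frac{2(1-a)(1-b)}{2-a-b}.$$
Every spectrum with positive mass above this value has an orientation under which a convex estimator has risk $O(\sigma^2)$.

(iii) **An optimal design in finite dimensions.** For the same priors, one explicit linear program with $n+1$ noiseless measurements recovers the signal at least as often as any separable convex penalty does with any $n$ measurements.

The lower bounds come from a comparison lemma. It replaces the optimality conditions of an arbitrary penalty, one coordinate at a time, by the conditions defining a random face of a polyhedron. McMullen's upper bound theorem then identifies the extremal case.

### 1.2 Relation to prior work

The closest results are the two barriers above. They describe the risk more precisely than we do, but require rotational invariance and, in part of the parameter range, a width condition on the penalty. Universality theorems such as that of Dudeja, Sen and Lu (2024) cover structured designs whose singular vectors behave generically, so they do not address the best orientation. Huang (2022) shows that correlations in a Gaussian design can move the Lasso transition in either direction.

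Two earlier lower bounds hold for arbitrary designs. Candès and Davenport (2013) give a minimax bound for all estimators, which does not isolate the cost of convexity. Bellec (2017) bounds the prediction error of a given convex estimator through functionals of its design and penalty. Our bound is uniform over both.

The geometric ingredients are classical. Thresholds for sign-symmetric patterns, which are the same for all matrices in general position, go back to Cover (1965). Donoho and Tanner (2010) develop them for hypercubes. Donoho and Tanner (2005) use cyclic polytopes and their optimal neighborliness to recover nonnegative sparse vectors. Mao (2012) recovers binary signals from low frequencies by counting jumps. Our attaining designs use these ideas.

Clarkson and Shor (1989) and Wagner (2006) extend the upper bound theorem to levels of hyperplane arrangements. Wagner's theorem is the closest geometric predecessor of our noiseless bound for two-point priors. Our comparison uses Lindeberg's replacement scheme, and the passage to noisy data uses Gordon (1988). To our knowledge, the comparison lemma, the bound for general priors and penalties, and its spectral form are new.

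### 1.3 Organization of the paper

Section 2 defines the model and the index. Section 3 states the main results, and Section 4 gives examples and the comparison with Haar orientation. The main proofs are in Appendices A–D.

## 2 Model and the orientation-free index

### 2.1 Model and penalties

**Assumption 2.1 (Model).** The design $X$ is deterministic. The coordinates of $\beta^\star$ are iid with a law π that is not a point mass. The noise $\varepsilon\sim N(0,\sigma^2I)$ is independent of $\beta^\star$.

Random designs independent of $(\beta^\star,\varepsilon)$ are covered by conditioning. The signal must be random, since a design and penalty could be built around a fixed vector. We write $V_1,\dots,V_p$ for orthonormal eigenvectors of $X^TX$ with eigenvalues $s_1\ge\dots\ge s_p$, and call the matrix $V$ with these columns the *orientation*.

**Definition 2.2 (Admissible penalty).** A proper, lower semicontinuous (lsc), convex function $H:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is separable, $H(\beta)=\sum_jH_j(\beta_j)$, or invariant under permutations of the coordinates.

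The functions $H_j$ may differ, and $H$ may depend on $(X,\pi,\sigma)$. We let $\widehat\beta$ be the minimizer of (1.1) of least norm, and count the error as infinite if there is no minimizer. Some such rule is necessary. With $H=0$, a discrete prior and a rank-deficient design, an arbitrary selection could hide an exhaustive search.

### 2.2 The scalar index

For a finite measure ν on $\mathbb R$, $\theta\in(0,1)$ and $\Delta\ge0$, set

$$\kappa_\theta^\Delta(\nu)=2\inf_{x\in\mathbb R}\big\{\theta\,\nu(-\infty,x-\Delta)+(1-\theta)\,\nu(x+\Delta,\infty)\big\},\qquad \kappa_\theta=\kappa_\theta^0 .$$

The expression in braces weighs the two ways in which a guess $x$ can miss a coordinate.

**Definition 2.3.** The index of π is

$$\kappa(\pi)=\sup\{\kappa_\theta(\pi')+\kappa_{1-\theta}(\pi'')\},\tag{2.1}$$

where the supremum is over $\theta\in(0,\frac12]$ and decompositions $\pi=\pi'+\pi''$ into nonnegative measures.

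Taking one component to be zero gives $\kappa(\pi)\ge\kappa_\theta(\pi)$ for all $\theta\in(0,1)$. Letting $x\to\pm\infty$ gives

$$\kappa^\Delta_\theta(\nu)\le2\min(\theta,1-\theta)\,\nu(\mathbb R),\tag{2.2}$$

so $\kappa(\pi)\le1$. We also have

$$\kappa^\Delta_\theta(\nu)\uparrow\kappa_\theta(\nu)\quad\text{as }\Delta\downarrow0 .\tag{2.3}$$

To see this, pass to a subsequence of near-minimizers that converges in $[-\infty,\infty]$, and apply Fatou's lemma to the two half-lines.

### 2.3 Edge-dominated priors

Let $[x_-,x_+]$ be the smallest closed interval, possibly unbounded, that supports π. Put $a=\pi\{x_-\}$ and $b=\pi\{x_+\}$, with mass zero at an infinite endpoint.

**Definition 2.4.** The prior is *edge-dominated* if

$$\frac{\pi(-\infty,x)}{1-b}+\frac{\pi(x,\infty)}{1-a}\ge1\qquad\text{for all }x\in\mathbb R .\tag{2.4}$$

Only an atom in $(x_-,x_+)$ can violate (2.4). The condition holds, for instance, when no such atom is heavier than $\min(a,b)$. Choosing $\theta=(1-a)/(2-a-b)$ shows that an edge-dominated prior satisfies

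$$\kappa(\pi)\ \ge\ \kappa_\theta(\pi)=\kappa^\circ:=\frac{2(1-a)(1-b)}{2-a-b}.\tag{2.5}$$

## 3 Main results

### 3.1 Exact recovery and the optimality of moments

Say that $(X,H)$ *recovers* $\beta^\star$ if $H(\beta^\star)<\infty$ and $\beta^\star$ is the unique minimizer of $H$ on $\{\beta:X\beta=X\beta^\star\}$. The *moment program* with $n+1$ measurements is

$$\text{maximize }\sum_{j=1}^pj^{n+1}\beta_j\ \text{ over }\beta\in[x_-,x_+]^p,\quad\text{subject to }\sum_{j=1}^pj^i\beta_j=\sum_{j=1}^pj^i\beta^\star_j\ \ (0\le i\le n).\tag{3.1}$$

It is itself given by a design and a separable convex penalty.

**Theorem 3.1 (Exact recovery).** *Let $X$ have rank at most $n$, and let $H$ be admissible and separable.*

*(i) For every π,*
$$\mathbb P\big((X,H)\text{ recovers }\beta^\star\big)\le\exp\Big\{-\frac{(\kappa(\pi)p-n-1)_+^2}{2p}\Big\}.$$

*(ii) If π is edge-dominated, this probability is at most the probability that $\beta^\star$ is the unique solution of (3.1).*

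Part (ii) holds for every $n$ and $p$, with no error term.

### 3.2 A spectrum-dependent lower bound

Rank is not the relevant quantity under noise, because positive eigenvalues can be arbitrarily small. The next theorem uses the whole spectrum.

**Theorem 3.2 (Lower bound for every design).** *Let $0<u<\kappa(\pi)$. There is $c=c(\pi,u)>0$ such that the following holds for all $p\ge1/c$, all $X$, all $\sigma>0$ and all admissible $H$. With probability at least $1-e^{-cp}$, the error $\mathbf e=\widehat\beta-\beta^\star$ satisfies either $\|\mathbf e\|^2\ge cp$ or*

$$\sum_{i>m}s_i\langle V_i,\mathbf e\rangle^2\ge\sigma^2(up-m)\qquad\text{for every integer }0\le m<up.\tag{3.2}$$

*On the same event, with $1/0=\infty$,*

$$\|\widehat\beta-\beta^\star\|^2\ge\min\Big\{cp,\ \sigma^2\sum_{i\le up}\frac1{s_i}\Big\}.\tag{3.3}$$

At $m=0$, (3.2) says that an accurate convex estimator has prediction error at least $(\kappa(\pi)-o(1))\sigma^2p$. This is true even for a two-point prior, which has no continuous parameters to estimate.

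### 3.3 Attainment

**Theorem 3.3 (Attainment).** *Let π be edge-dominated. Then $\kappa(\pi)=\kappa^\circ$. For each $u\in(\kappa^\circ,1]$ there are a constant $C$ and a sequence of orientations, depending only on $(\pi,u)$, with the following property. For every spectrum and every $\sigma>0$, with probability tending to one, all least-squares solutions over $[x_-,x_+]^p$ satisfy*

$$\frac1p\|\widehat\beta-\beta^\star\|^2\le\frac{C\sigma^2}{s_{\lceil up\rceil}}.$$

Now fix a sequence of spectra whose empirical laws converge weakly to μ. Let $q=\mu(0,\infty)$, and let $s(\cdot)$ be the nonincreasing quantile function of μ. The probability-liminf of random variables $Y_p$ is $\sup\{t:\mathbb P(Y_p<t)\to0\}$. Define the *orientation-free convex barrier* $\mathcal R(\sigma)$ as the infimum of the probability-liminf of $\|\widehat\beta-\beta^\star\|^2/p$, over all sequences of orientations and admissible penalties.

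**Corollary 3.4.** *For every prior,*

$$\liminf_{\sigma\downarrow0}\frac{\mathcal R(\sigma)}{\sigma^2}\ge\int_0^{\kappa(\pi)}\frac{du}{s(u)},\tag{3.4}$$

*and $\inf_{\sigma>0}\mathcal R(\sigma)>0$ if $q<\kappa(\pi)$. If π is edge-dominated and $q>\kappa(\pi)$, then $\mathcal R(\sigma)\asymp\sigma^2$ as $\sigma\downarrow0$.*

*Proof.* The empirical quantile functions converge to $s(\cdot)$ almost everywhere. Apply Fatou's lemma to (3.3), let $\sigma\downarrow0$, and then let $u\uparrow\kappa(\pi)$. This gives (3.4). If $q<u<\kappa(\pi)$, then $p^{-1}\sum_{i\le up}1/s_i\to\infty$, so $\mathcal R(\sigma)\ge c$. The upper bound follows from Theorem 3.3 with $\kappa(\pi)<u<q$. ∎

**Remark 3.5.** The constant in (3.4) cannot be increased in general. Take $X=I_p$ and an edge-dominated prior with $a=b$. Clipping $y$ to $[x_-,x_+]^p$ has risk $(1-a+o(1))\sigma^2$ as $\sigma\downarrow0$, and here $\kappa(\pi)=1-a$.

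## 4 Priors and orientations: examples

### 4.1 Values of the index

Each prior in the table satisfies (2.4), so the listed value is the exact threshold over all designs and admissible penalties. The uniform and geometric laws satisfy (2.4) with equality at every atom.

| Prior | κ(π) |
|---|---|
| Two points, with masses $1-\rho$ and ρ | $2\rho(1-\rho)$ |
| Uniform on $m$ points | $1-1/m$ |
| $(1-\rho)\delta_0+\rho\nu$, with ν atomless on $(0,\infty)$ | $2\rho/(1+\rho)$ |
| Geometric, $\pi\{i\}=(1-\rho)\rho^i$ for $i\ge0$ | $2\rho/(1+\rho)$ |
| $(1-\rho)\delta_0+\frac\rho2(\delta_{-1}+\delta_1)$, with $\rho\ge2/3$ | $1-\rho/2$ |

For other priors, the heaviest atom gives a simple estimate.

**Proposition 4.1.** *If $w=\max_x\pi\{x\}$, then $\kappa(\pi)\ge\max\{1-w,\ 2w(1-w)\}$.*

*Proof.* We have $\kappa_{1/2}(\pi)=1-w$, which suffices if $w\le1/2$. Otherwise let $x_0$ be the heaviest atom, and put $\theta=1-w$ and $r=\pi(x_0,\infty)$. Let $\pi'$ be the restriction of π to $(x_0,\infty)$ plus the mass $rw/(1-w)$ at $x_0$.

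For $x\le x_0$ we have $(1-\theta)\pi'(x,\infty)\ge wr$. For $x>x_0$ we have $\theta\pi'(-\infty,x)\ge wr$. Hence $\kappa_\theta(\pi')\ge2wr$. By symmetry, $\kappa_{1-\theta}(\pi-\pi')\ge2w(1-w-r)$. Add the two bounds. ∎

For a finitely supported prior, message passing on a spatially coupled design has vanishing risk as $\sigma\downarrow0$ at any positive sampling ratio (Donoho, Javanmard and Montanari, 2013). Admissible convex estimators need a ratio of at least $1-w$ on every design. The gap between them and efficient nonconvex procedures therefore persists when each side chooses its own design.

### 4.2 Comparison with Haar orientation

When $a=b$, the threshold $\kappa^\circ=1-a$ is the noiseless threshold of the box constraint under a Gaussian design (Donoho and Tanner, 2010). Haar orientation is thus optimal for exact recovery of edge-dominated priors with equal end masses.

Unequal end masses can give a very different answer. We recall the benchmark of Tan, Yang and Rush (2026) for a compactly supported spectral law μ with $q>0$. Let $m(\tau)$ be the minimum mean squared error for estimating $\beta_1^\star$ in Gaussian noise of variance τ. With $S\sim\mu$, set

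$$\mathcal E(\tau)=\frac{m(\tau)}{1-m(\tau)/\tau},\qquad L_\mu(\omega)=\omega\,\frac{1-d(\omega)}{d(\omega)},\qquad d(\omega)=\mathbb E\frac{\omega S}{\sigma^2+\omega S}.$$

The map $L_\mu\circ\mathcal E$ is continuous and bounded, and $\tau_B^+$ denotes its greatest fixed point. Their Theorem 3.6 concerns Haar orientation with bounded operator norm. It states that the asymptotic risk is at least $m(\tau_B^+)$ for a class of fixed scalar penalties that includes all strongly convex ones.

**Proposition 4.2.** *Let π be Bernoulli(ρ), with variance $v_\pi=\rho(1-\rho)$. Let $\gamma>0$ and $\varphi=1-\rho(e^\gamma-1)$. If $0<q\le\gamma\varphi v_\pi$, then $m(\tau_B^+)\ge\varphi v_\pi$ for every $\sigma>0$.*

*Proof.* Put $\tau=1/\gamma$, and let Λ be the likelihood ratio of $N(1,\tau)$ to $N(0,\tau)$. With $\mathbb E_0$ denoting expectation under the latter law,
$$v_\pi-m(\tau)=\mathbb E_0\frac{\rho^2(1-\rho)^2(\Lambda-1)^2}{1-\rho+\rho\Lambda}\le\rho\,v_\pi(e^\gamma-1).$$
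So $m(\tau)\ge\varphi v_\pi$. Since $d(\omega)\le q\le m(\tau)/\tau$, we get $L_\mu(\mathcal E(\tau))\ge\tau$. Hence $\tau_B^+\ge\tau$, and $m$ is nondecreasing. ∎

For ρ = 0.01 and γ = 3, we have φ > 0.8. The proposition then covers $q\le0.024$, while $\kappa(\pi)=0.0198$. This verifies the example of Section 1.

More generally, taking φ = 1/2 gives the window
$$2v_\pi<q\le\tfrac12v_\pi\log\big(1+1/(2\rho)\big),$$
whose endpoints have unbounded ratio as $\rho\downarrow0$. In this window the Haar barrier is at least $v_\pi/2$, and the orientation-free barrier is of order $\sigma^2$. Appendix D shows that the latter is also achieved by a strongly convex penalty. The Haar assumption therefore cannot be dropped from the theorem of Tan, Yang and Rush.

### 4.3 What is not determined

For priors that are not edge-dominated, we prove only that κ(π) is a lower bound on the optimal threshold. This case includes signed signals with a dominant atom at zero. We also do not identify the constant in $\mathcal R(\sigma)\asymp\sigma^2$ for a general spectrum.

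## A The comparison lemma

We use the upper bound theorem (McMullen, 1970) in the following form. For $N>n\ge1$, an $n$-dimensional polytope with at most $N$ vertices has no more faces of each dimension than the cyclic polytope
$$\operatorname{conv}\{(j,j^2,\dots,j^n):1\le j\le N\},$$
which is simplicial.

### A.1 The degree of a random word

Given a word in the letters $0,-,*$, delete every $*$. Let $D$ be the number of zeros, plus the number of maximal runs of zeros that have odd length and a $-$ on both sides.

Place the letters at increasing real nodes. Then $D$ is the least degree of a nonzero polynomial that vanishes at each $0$ and is negative at each $-$. Indeed, such a polynomial has an even number of roots, with multiplicity, between consecutive minus signs. Doubling one root in each odd run achieves this.

For $\theta\in(0,\frac12]$ and $0<k\le2\theta$, put
$$A=\frac{k}{2(1-\theta)},\qquad B=\frac k{2\theta},\qquad\text{so that}\quad A\le B\le1,\quad k=\frac{2AB}{A+B}.$$
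Let $\Psi_{p,n}(\theta,k)=\mathbb P(D\le n)$ for a word of $p$ iid letters, where $0,-,*$ have probabilities $A$, $B-A$, $1-B$. This is continuous in $k$.

**Lemma A.1.** $\Psi_{p,n}(\theta,k)\le\exp\{-(kp-n-1)_+^2/(2p)\}$.

*Proof.* Extend the word to an infinite iid sequence. The number of zeros between a minus sign and the next one is odd with probability $A/(A+B)$. Among the first $p$ letters, only the last minus sign can start an odd run that is not counted in $D$. Hence
$$\mathbb ED\ge p\Big(A+\frac{(B-A)A}{A+B}\Big)-1=kp-1 .$$

Replacing a $*$ by either other letter increases $D$ by 0, 1 or 2. So changing one letter changes $D$ by at most 2. McDiarmid's inequality gives $\mathbb P(D\le\mathbb ED-t)\le e^{-t^2/(2p)}$. ∎

### A.2 Comparison with the cyclic polytope

Call a continuous function $f$ on a convex set *quasi-affine* if all the sets $\{f\le x\}$ and $\{f\ge x\}$ are convex. The preimage of any interval is then convex. A continuous nondecreasing function of a linear form is an example.

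**Lemma A.2 (Comparison).** *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $f_1,\dots,f_p$ be deterministic quasi-affine functions on Ω. Let $\Delta>0$, $\theta\in(0,\frac12]$ and $\pi=\pi'+\pi''$. Suppose that*
$$k=\kappa_\theta^{2\Delta}(\pi')+\kappa_{1-\theta}^{2\Delta}(\pi'')\tag{A.1}$$
*is positive. Then*
$$\mathbb P\big(\exists\,\omega\in\Omega:\ |f_j(\omega)-\beta_j^\star|<\Delta\ \text{ for all }j\big)\le\Psi_{p,n}(\theta,k).$$

*Proof.* **Step 1: a random interval that misses less often.** Write $k',k''$ for the two terms of (A.1). Define $A',B'$ from $k'$, and $A'',B''$ from $k''$, by the formulas for $A,B$. A component with $k'=0$ or $k''=0$ is omitted below. By (2.2), $A'\le B'\le\pi'(\mathbb R)$, and likewise for $\pi''$, so $B=B'+B''\le1$.

The definition of $k'$ says that
$$\frac{\pi'(-\infty,x-2\Delta)}{B'}+\frac{\pi'(x+2\Delta,\infty)}{A'}\ge1\qquad\text{for all }x.$$
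Let $\tau_0$ have survival function $\mathbb P(\tau_0>x)=\min\{1,\pi'(x+2\Delta,\infty)/A'\}$. The last display gives $B'\,\mathbb P(\tau_0\le x)\le\pi'(-\infty,x-2\Delta)$.

Add to $\tau_0$ an independent uniform variable on $[-\Delta,\Delta]$. The result $\tau'$ is atomless and satisfies
$$B'\,\mathbb P(\tau'<x)\le\pi'(-\infty,x-\Delta),\qquad A'\,\mathbb P(\tau'>x)\le\pi'(x+\Delta,\infty).$$
The mirror construction gives an atomless $\tau''$ with
$$A''\,\mathbb P(\tau''<x)\le\pi''(-\infty,x-\Delta),\qquad B''\,\mathbb P(\tau''>x)\le\pi''(x+\Delta,\infty).$$

Independently of $(\tau',\tau'')$, choose $I$ among
$$\{\tau'\},\quad(-\infty,\tau'],\quad\{\tau''\},\quad[\tau'',\infty),\quad\mathbb R$$
with probabilities $A'$, $B'-A'$, $A''$, $B''-A''$, $1-B$. Let $J$ be any nonempty interval, with endpoints $x\le z$ in $[-\infty,\infty]$. Then

$$\begin{aligned}\mathbb P(I\cap J=\varnothing)&=B'\mathbb P(\tau'<x)+A'\mathbb P(\tau'>z)+A''\mathbb P(\tau''<x)+B''\mathbb P(\tau''>z)\\&\le\pi(-\infty,x-\Delta)+\pi(z+\Delta,\infty)\\&\le\mathbb P\big((\beta_1^\star-\Delta,\beta_1^\star+\Delta)\cap J=\varnothing\big).\end{aligned}\tag{A.2}$$

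**Step 2: replacement.** Replace the intervals $(\beta^\star_j-\Delta,\beta^\star_j+\Delta)$ by independent copies $I_j$ of $I$, one at a time. Given the intervals for $i\ne j$, the points of Ω satisfying those constraints form a convex set. Its image under $f_j$ is empty or an interval $J$, and the full system is solvable exactly when the $j$th interval meets $J$.

By (A.2), no replacement decreases the probability of solvability. It remains to bound the probability that some ω has $f_j(\omega)\in I_j$ for all $j$.

Record $0$, $-$ or $*$ according as $I_j$ is a point, a half-line or $\mathbb R$. This word has the law of Section A.1. Condition on the set $R$ of positions without a $*$. For $j\in R$, condition also on which of $\tau',\tau''$ is used and on its value $\tau_j$. Where $\tau''$ is used, change the signs of $f_j$ and $\tau_j$.

Since $A'/B'=A''/B''=\theta/(1-\theta)$, the set $S\subset R$ of zeros contains each index independently with this common probability. In particular, the conditional probability of a set $S$ depends only on its size. Call $S$ *feasible* if some $\omega\in\Omega$ has $f_j(\omega)=\tau_j$ on $S$ and $f_j(\omega)\le\tau_j$ on $R\setminus S$.

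**Step 3: the constraints are hyperplanes in general position.** Only countably many level sets of $f_j$ have interior points. Almost surely, therefore, the disjoint open convex sets $\{f_j<\tau_j\}$ and $\{f_j>\tau_j\}$ have dense union in Ω.

If both are nonempty, separate them by a hyperplane. Each set is dense in its side of Ω, and equals that side because an open convex set is the interior of its closure. If one is empty, the other is Ω for the same reason. In either case there is an affine function $\ell_j$ with the same sign as $f_j-\tau_j$ throughout Ω.

Almost surely, at every point of Ω the gradients of the vanishing $\ell_j$ are linearly independent. Otherwise, for some $j$ and some $T\not\ni j$, the function $\ell_j$ would vanish identically on the nonempty set $\{f_i=\tau_i\text{ for }i\in T\}$. Then $\tau_j$ would equal a value determined by the other thresholds. This has probability zero, and there are finitely many pairs $(j,T)$.

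**Step 4: counting faces.** Let $N=|R|$. If $N\le n$, then $D\le n$ for every $S$. If $n=0$, only $S=\varnothing$ can be feasible, and it has $D=0$. Suppose then that $N>n\ge1$ and that some set is feasible.

By linear independence, a point witnessing the feasibility of $S$ can be moved so that exactly the constraints in $S$ are tight. It can also be moved so that none is tight. Take a point of the latter kind as origin, and normalize $\ell_j(\omega)=\langle a_j,\omega\rangle-1$.

For each feasible $S$, the vectors $(a_j)_{j\in S}$ are linearly independent, and some ω has $\langle a_j,\omega\rangle=1$ on $S$ and $\langle a_j,\omega\rangle<1$ on $R\setminus S$. Both properties survive a small perturbation of the $a_j$ into general position. Each feasible $S$ is then the vertex set of a simplex face of an $n$-dimensional polytope with at most $N$ vertices.

By the upper bound theorem, the feasible sets of each size are no more numerous than the faces of the cyclic polytope with that many vertices. Since the probability of $S$ depends only on its size, the conditional probability of feasibility is at most the probability that $S$ indexes a proper face of the cyclic polytope.

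A supporting hyperplane of such a face gives a nonzero polynomial of degree at most $n$ that vanishes on $S$ and is negative on $R\setminus S$. This forces $D\le n$. Averaging over the conditioning proves the lemma. ∎

## B Proof of Theorem 3.1

**Reduction to Lemma A.2.** For $\lambda>0$, let $\beta^\lambda$ minimize
$$H(\beta)+\frac\lambda2\|\beta\|^2+\frac1{2\lambda}\|X(\beta-\beta^\star)\|^2 .$$
The optimality conditions give $\beta^\lambda_j=\psi_j(v_j)$, where $v$ lies in the row space of $X$. Here $\psi_j=(\partial H_j+\lambda\,\mathrm{Id})^{-1}$ is deterministic, continuous and nondecreasing.

If $(X,H)$ recovers $\beta^\star$, then $\beta^\lambda\to\beta^\star$ as $\lambda\downarrow0$. Otherwise, by convexity, along a sequence $\lambda\downarrow0$ there are points on a fixed sphere around $\beta^\star$ with objective value at most $H(\beta^\star)+\lambda\|\beta^\star\|^2/2$. As $H$ is lsc and bounded below on the sphere, a limit point β satisfies $X\beta=X\beta^\star$ and $H(\beta)\le H(\beta^\star)$. This contradicts uniqueness.

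Parametrize the row space linearly by $\mathbb R^n$. Fatou's lemma and Lemma A.2 give, for $k$ as in (A.1),
$$\mathbb P(\text{recovery})\le\liminf_{\lambda\downarrow0}\mathbb P(\|\beta^\lambda-\beta^\star\|_\infty<\Delta)\le\Psi_{p,n}(\theta,k).\tag{B.1}$$
Part (i) follows from Lemma A.1, (2.3) and (2.1).

**Comparison with the moment program.** Suppose first that $a\ge b$. Take $\pi'=\pi$ and $\theta=(1-a)/(2-a-b)$, and let $\Delta\downarrow0$ in (B.1). By (2.5), the recovery probability is at most $\mathbb P(D\le n)$ for the word with $A=1-a$ and $B=1-b$.

Associate with the letters $0,-,*$ the intervals $\{0\}$, $(-\infty,0]$, $\mathbb R$, and call these $I_j$. Let $\mathcal M\subset\mathbb R^p$ be the affine space of values at $1,\dots,p$ of monic polynomials of degree $n+1$.

If $D\le n$, there is a polynomial $g$ of degree at most $n$ that vanishes at the zeros of the word and is negative at its minus signs. Add a large multiple of $g$ to a monic polynomial of degree $n+1$ vanishing at the zeros. This shows that $\mathcal M$ meets $\prod_jI_j$.

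Let $N_j$ be the normal cone of $[x_-,x_+]$ at $\beta_j^\star$. It equals $(-\infty,0]$ with probability $a$, $[0,\infty)$ with probability $b$, and $\{0\}$ otherwise. The sets $I_j$ and $N_j$ meet any fixed nonempty interval $J$ with the same probability. That probability is $1$ if $0\in J$, $a$ if $J\subset(-\infty,0)$, and $b$ if $J\subset(0,\infty)$. The replacement argument of Lemma A.2, Step 2, therefore gives
$$\mathbb P(D\le n)\le\mathbb P\Big(\mathcal M\cap\prod_jI_j\ne\varnothing\Big)=\mathbb P\Big(\mathcal M\cap\prod_jN_j\ne\varnothing\Big).$$

Let $v\in\mathcal M\cap\prod_jN_j$. Every β feasible for (3.1) satisfies
$$\sum_jj^{n+1}(\beta_j-\beta_j^\star)=\sum_jv_j(\beta_j-\beta^\star_j)\le0,$$
and each term of the second sum is nonpositive. Equality forces $\beta-\beta^\star$ to be supported on the at most $n+1$ zeros of $v$. The corresponding Vandermonde columns are independent, so $\beta=\beta^\star$. Thus $\beta^\star$ is the unique solution of (3.1).

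If $a<b$, take $\pi''=\pi$ and $\theta=(1-b)/(2-a-b)$, so that $A=1-b$ and $B=1-a$. The same argument applies with $[0,\infty)$ assigned to the minus signs and $-g$ in place of $g$. ∎

## C Proof of Theorem 3.2

We use Gordon's inequality (Gordon, 1988). Let $G$ be an $N\times n$ standard Gaussian matrix, $g\sim N(0,I_N)$, and $Z$ a nonempty closed subset of the unit sphere of $\mathbb R^N$. Then for $t>0$,

$$\mathbb P\Big(\min_{z\in Z}\|G^Tz\|\le\sqrt{n-1}-\mathbb E\sup_{z\in Z}\langle z,g\rangle-t\Big)\le e^{-t^2/2}.\tag{C.1}$$

**Step 1: constants and regularization.** By (2.3), choose $\theta,\pi',\pi''$, $\Delta>0$ and $\delta\in(0,1)$ such that $k$ in (A.1) exceeds $u+6\delta$. Choose $0<\eta<\min(\delta,\frac12)$ with binary entropy, in nats, less than $\delta^2/4$. Choose $M$ with $\pi\{|x|>M\}<\eta/4$. Fix a grid $x_1<\dots<x_K$ from $-M-\Delta$ to $M+\Delta$ with mesh at most $\Delta/2$. Put $c_0=\eta\Delta^2/8$.

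Call an error vector *bad* if $\|\mathbf e\|^2<c_0p$ and (3.2) fails. The bad vectors form an open set. Adding $\lambda\|\beta\|^2/2$ to (1.1) gives a unique minimizer, which converges to the least-norm minimizer as $\lambda\downarrow0$ whenever the latter exists. By Fatou's lemma, it suffices to bound the probability of a bad error for the regularized problem, uniformly in λ.

From now on $\widehat\beta$ is the regularized minimizer, so that
$$v:=X^T(y-X\widehat\beta)\in\partial H(\widehat\beta)+\lambda\widehat\beta .$$

**Step 2: a quasi-affine parametrization.** Let $\mathcal T=\{t\in\mathbb R^K:t_1<\dots<t_K\}$. We construct deterministic quasi-affine functions $f_j$ on $\mathbb R^p\times\mathcal T$ such that, for some random $t\in\mathcal T$,

$$|f_j(v,t)-\widehat\beta_j|\le\Delta/2\qquad\text{whenever }|\widehat\beta_j|\le M+\Delta/2.\tag{C.2}$$

For separable $H$, take $f_j(v,t)=\psi_j(v_j)$, with $\psi_j$ as in Appendix B.

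For symmetric $H$, compare $\widehat\beta$ with the vector obtained by exchanging coordinates $i$ and $j$. The subgradient inequality gives
$$(\widehat\beta_i-\widehat\beta_j)(v_i-v_j)\ge\lambda(\widehat\beta_i-\widehat\beta_j)^2 .$$
Hence $\widehat\beta_j=\psi(v_j)$ for some random continuous nondecreasing surjection $\psi:\mathbb R\to\mathbb R$.

For $t\in\mathcal T$, let $\psi_t$ interpolate the points $(t_i,x_i)$ linearly and be constant beyond them. Put $f_j(v,t)=\psi_t(v_j)$. Each nontrivial sublevel or superlevel set of $f_j$ is given by one linear inequality in $(v,t)$, so $f_j$ is quasi-affine. Choosing $t_i$ with $\psi(t_i)=x_i$ gives (C.2).

By Hoeffding's inequality, at most $\eta p/2$ coordinates have $|\beta_j^\star|>M$, except with probability $e^{-\eta^2p/8}$. If $\|\mathbf e\|^2<c_0p$, at most $\eta p/2$ coordinates have $|\mathbf e_j|\ge\Delta/2$. On both events there is a set $T$ with $|T|\le\eta p$ such that

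$$|f_j(v,t)-\beta^\star_j|<\Delta\qquad\text{for all }j\notin T.\tag{C.3}$$

**Step 3: a bad error puts the noise near a convex set.** Write $X^T\varepsilon=\sigma\sum_i\sqrt{s_i}\,g_iV_i$, where the $g_i$ are iid standard normal and independent of $\beta^\star$. Then

$$v=\sigma\sum_i\sqrt{s_i}\Big(g_i-\frac{\sqrt{s_i}}\sigma\langle V_i,\mathbf e\rangle\Big)V_i .\tag{C.4}$$

Fix $m<up$ and a set $T$ with $|T|\le\eta p$, and put $d=up-m$. Let $\mathcal C$ be the set of $r=(r_i)_{i>m}$ for which some $w\in\mathbb R^m$ and $t\in\mathcal T$ make (C.3) hold with $v$ replaced by
$$\sum_{i\le m}w_iV_i+\sigma\sum_{i>m}\sqrt{s_i}\,r_iV_i .$$
The set $\mathcal C$ is convex, and is random only through $\beta^\star$.

Suppose that (C.3) holds for this $T$ and (3.2) fails for this $m$. Then (C.4) gives $\operatorname{dist}(g,\mathcal C)<\sqrt d$, where $g=(g_i)_{i>m}$.

Let $\bar d=\mathbb E[\operatorname{dist}(g,\mathcal C)\mid\beta^\star]$, with $\bar d=\infty$ if $\mathcal C$ is empty. Gaussian concentration gives

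$$\mathbb P\big(\operatorname{dist}(g,\mathcal C)<\sqrt d\big)\le e^{-\delta^2p/2}+\mathbb P\big(\bar d\le\sqrt d+\delta\sqrt p\big).\tag{C.5}$$

**Step 4: converting distance into dimension.** Let $n'=\lceil(\sqrt d+\delta\sqrt p+3)^2\rceil$, and let $G$ be an independent $(p-m)\times n'$ standard Gaussian matrix. Fix $\beta^\star$ with $\bar d\le\sqrt d+\delta\sqrt p$.

Let $Z$ be the set of unit vectors $z$ with $\langle z,r\rangle\le0$ for all $r\in\mathcal C$. If the range of $G$ misses $\mathcal C$, separation gives $z\in Z$ with $G^Tz=0$.

For $z\in Z$ and $r\in\mathcal C$ we have $\langle z,g\rangle\le\|g-r\|$. If $Z$ is nonempty, it follows that $\mathbb E\sup_Z\langle z,g\rangle\le\bar d$. By (C.1) with $t=2$, the range of $G$ meets $\mathcal C$ with conditional probability at least $1/2$. Therefore

$$\mathbb P\big(\bar d\le\sqrt d+\delta\sqrt p\big)\le2\,\mathbb P(\operatorname{range}(G)\cap\mathcal C\ne\varnothing).\tag{C.6}$$

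Now condition on $G$ instead. The event on the right is that of Lemma A.2, for the $p-|T|$ coordinates outside $T$ and the domain $\mathbb R^m\times\mathbb R^{n'}\times\mathcal T$. Since $n'\le d+3\delta p+O(\sqrt p)$,
$$k(p-|T|)-(m+n'+K)-1\ \ge\ 2\delta p-O(\sqrt p)\ \ge\ \delta p$$
for large $p$. By Lemmas A.1 and A.2, the right side of (C.6) is at most $2e^{-\delta^2p/2}$.

There are at most $p\,e^{\delta^2p/4}$ pairs $(m,T)$. The probability of a bad error is thus at most
$$e^{-\eta^2p/8}+3p\,e^{-\delta^2p/4}.$$
All constants depend only on $(\pi,u)$. This proves the first assertion for a sufficiently small $c\le c_0$.

**Step 5: summation by parts.** Suppose that (3.2) holds, and let $\ell=\lfloor up\rfloor$. The case $m=\ell-1$ forces $s_\ell>0$. With the convention $1/s_0=0$,

$$\|\mathbf e\|^2\ge\sum_{m=1}^{\ell}\Big(\frac1{s_m}-\frac1{s_{m-1}}\Big)\sum_{i\ge m}s_i\langle V_i,\mathbf e\rangle^2\ge\sigma^2\sum_{m=1}^{\ell}\Big(\frac1{s_m}-\frac1{s_{m-1}}\Big)(\ell-m+1)=\sigma^2\sum_{i\le\ell}\frac1{s_i}.$$

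This is (3.3). ∎

## D Proof of Theorem 3.3

We use moment designs on blocks of fixed length, which keeps the noise amplification bounded as $p$ grows. A few Gaussian rows repair the blocks that fail. Assume for now that $\kappa^\circ<1$, so that $a+b>0$. Put $\eta=(u-\kappa^\circ)/4$ and $z=1-a-b$.

**Step 1: one block.** Mark a coordinate $-$, $+$ or $0$ according as it equals $x_-$, equals $x_+$, or lies strictly between them. We build a polynomial with this sign pattern on $1,\dots,N$.

Place a simple root at each $0$. Between two consecutive nonzero marks, add one non-integer root if the marks agree and the number of intervening zeros is odd, or if they differ and that number is even. Then choose the overall sign.

The number of intervening zeros is odd with probability $z/(1+z)$, independently of the two marks. By the law of large numbers, the degree divided by $N$ tends to
$$z+\frac{(a^2+b^2)z+2ab}{(a+b)(1+z)}=\frac{2(1-a)(1-b)}{2-a-b}=\kappa^\circ .$$

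Let $m=\lfloor(\kappa^\circ+\eta)N\rfloor$, and call a block *good* if this degree is less than $m$. Fix $N$ so that a block is good with probability at least $1-\eta/8$. Let $W_0=(j^i)_{0\le i<m,\,1\le j\le N}$.

Let $\mathbf e$ be an error vector on a good block, so that $\mathbf e_j\ge0$ at the marks $-$ and $\mathbf e_j\le0$ at the marks $+$. If $W_0\mathbf e=0$, pairing $\mathbf e$ with the polynomial shows that $\mathbf e$ vanishes at all nonzero marks. Fewer than $m$ coordinates remain, and their columns are independent, so $\mathbf e=0$.

There are finitely many patterns. By compactness, $\|\mathbf e\|\le C_1\|W_0\mathbf e\|$ on every good block. Here and below, constants depend only on $(\pi,u)$.

**Step 2: the orientation.** Divide the coordinates into $\lfloor p/N\rfloor$ blocks. Let $\mathcal B$ consist of the leftover coordinates and those in blocks that are not good. Then $|\mathcal B|\le\eta p/4$ with probability tending to one.

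Let $G$ be an independent $\lfloor\eta p\rfloor\times p$ matrix with iid $N(0,1/p)$ entries. With probability tending to one, $\|G\|\le3$, and the columns indexed by $\mathcal B$ have least singular value at least $\sqrt\eta/3$ (Davidson and Szarek, 2001). Hence
$$\|\mathbf e_{\mathcal B}\|\le3\eta^{-1/2}\big(\|G\mathbf e\|+3\|\mathbf e_{\mathcal B^c}\|\big).$$

Stack $G$ with one copy of $W_0$ for each block. The resulting matrix $W$ has at most $up$ rows and bounded operator norm. By Step 1 and the last display, $\|\mathbf e\|\le C_2\|W\mathbf e\|$ for all $\mathbf e\in[x_-,x_+]^p-\beta^\star$. By Fubini's theorem, we may fix $G$ so that this holds with probability tending to one over $\beta^\star$.

Choose the orientation so that $V_1,\dots,V_{\lceil up\rceil}$ span a space containing the rows of $W$. Then, for every spectrum,

$$s_{\lceil up\rceil}\|\mathbf e\|^2\le C_3\|X\mathbf e\|^2\qquad\text{for all }\mathbf e\in[x_-,x_+]^p-\beta^\star.\tag{D.1}$$

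**Step 3: the risk.** Comparing a constrained least-squares solution with $\beta^\star$ gives $\|X\mathbf e\|^2\le2\langle\varepsilon,X\mathbf e\rangle$. The projection of ε on the range of $X$ has squared norm at most $2\sigma^2p$ with probability tending to one. So $\|X\mathbf e\|^2\le8\sigma^2p$, and (D.1) gives the stated bound.

For the prior of Section 4.2, add $\sigma^2\|\beta\|^2/2$ to the constraint $\beta\in[0,1]^p$. The comparison becomes $\|X\mathbf e\|^2\le2\langle\varepsilon,X\mathbf e\rangle+\sigma^2p$. The same bound therefore holds for a strongly convex penalty, with a larger constant.

**Step 4: the value of the index.** By (2.5), $\kappa(\pi)\ge\kappa^\circ$, and equality is automatic if $\kappa^\circ=1$. Suppose that $\kappa^\circ<u<u'<\kappa(\pi)$. Use the orientation above, with $\lceil up\rceil$ eigenvalues equal to one and the rest zero.

Step 3 bounds the normalized error by $C\sigma^2$. Theorem 3.2, applied with $u'$, bounds it below by a positive constant independent of σ. These bounds conflict for small σ, so $\kappa(\pi)=\kappa^\circ$. ∎

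## References

Bellec, P. C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.

Candès, E. J. and Davenport, M. A. (2013). How well can we estimate a sparse vector? *Applied and Computational Harmonic Analysis* 34.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* EC-14.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Donoho, D. L., Javanmard, A. and Montanari, A. (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Transactions on Information Theory* 59.

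Donoho, D. L. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proceedings of the National Academy of Sciences* 102.

Donoho, D. L. and Tanner, J. (2010). Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete & Computational Geometry* 43.

Dudeja, R., Sen, S. and Lu, Y. M. (2024). Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Transactions on Information Theory* 70.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317.

Huang, H. (2022). LASSO risk and phase transition under dependence. *Electronic Journal of Statistics* 16. arXiv:2103.16035.

Mao, Y. (2012). Reconstruction of binary functions and shapes from incomplete frequency information. *IEEE Transactions on Information Theory* 58.

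McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Wagner, U. (2006). On a geometric generalization of the upper bound theorem. *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*.
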